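# Self-Enforcing Content Placement for Mobile Device-to-Device Caching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a mobile device-to-device (D2D) caching system, each user may fill its memory so as to minimize its own load on the base station (BS). We ask whether such users can reach the jointly optimal load. The users share one popularity distribution, meet at most $n$ uniformly random neighbors per request, and transmit as prescribed. Only their cache contents are strategic.

If long files are coded separately, every equilibrium can fall short of the optimal offloaded traffic by a factor arbitrarily close to $1+\mathbb E[N]$, where $N$ is the number of neighbors. We show that coding across files removes this loss, without payments, audits or computational assumptions. If there are more users than $n$ plus the number of files, and the field and the packetization are large enough, there is a linear code in which the assigned cache is an exact best response among all caches of the same size. With at most $1+\ln n$ extra files of memory per user, it attains the minimum BS load over all codes. For a fixed number of neighbors sharing a channel that carries $C<1/3$ of a file, $C$ extra files suffice, and $\frac C2(1-3C)$ are necessary in the worst case.

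**Index Terms**

D2D caching, mobility, content placement, Nash equilibrium, price of stability, coding across files

## I. Introduction

Caches at the wireless edge relieve a BS of repeated requests for popular files. When a user can reach several caches, it pays to store different packets of a maximum distance separable (MDS) code in them [2]. For mobile users, the placement must also account for random contacts of limited duration [3]. These works optimize all caches jointly.

Song and Choi [1] regard joint optimization as the ideal, but as impractical for a moving population. They let a typical user minimize the BS load of its own requests, given the statistics of its neighbors, and they let every user play this role. For high mobility they find that the user should keep parts of the most popular files. Their rule is also what the owner of a device would choose. However, it is a best response, and [1] does not determine what happens when everybody follows it. A cached packet serves its owner and many neighbors, while the owner counts only its own benefit.

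Selfish caching is known to be inefficient in static networks [4], [5]. The usual remedies act outside the code. Payments can implement the social optimum [4], and rewards have been designed for mobile D2D users [6]. In peer-to-peer storage, nodes are challenged and then punished if they fail [7], and such challenges can be made information-theoretically sound [8].

This paper shows that the code alone can do the job. The request, the one-way D2D transmissions and the completion by the BS remain as in [1], and nobody is tested or refused. Each transmitted packet is masked by a key that depends on the *receiver's* cache, including the packets that the receiver keeps for others. A user who discards those packets loses the keys. Two difficulties arise. A neighbor must know a key for every possible receiver while spending almost no memory on keys. Also, a deviating user may store any nonlinear summary of the library and the keys.

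The model has a common popularity distribution, $K$ users, $F$ files and at most $n$ uniformly random neighbors. The contributions are as follows.

- We determine the joint optimum over all codes (Proposition 1). Separate MDS coding attains it, so a planner gains nothing by coding across files.
- With separate coding of long files, the best equilibrium can be worse than this optimum by a factor arbitrarily close to $1+\mathbb E[N]$ in offloaded traffic. No equilibrium is worse than that (Theorem 1).
- The main result is that, for $K>F+n$, a linear code over a large field attains the joint optimum at an exact Nash equilibrium, with at most $1+\ln n$ extra files of memory (Theorem 2). In the Poisson model of [1], truncated at $n$, and with caches of $M$ files and no extra memory, the relative loss is $O(\log\log M/M)$. This bound is uniform in the density, the speed, the popularity and the multiple access scheme (Corollary 1).
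- For a fixed number of neighbors on a shared channel, the worst-case extra memory is determined within a factor that tends to two as contacts become short. The lower bound covers all codes (Theorem 3).

Several ingredients are borrowed. The proof of Proposition 1 adapts the converse for priority encoding and multilevel diversity coding [9], [10]. The algebra of our keys is an antisymmetric form of polynomial key predistribution [11], [12] and of the product-matrix minimum-bandwidth regenerating code [13]. An opponent who sees everything but remembers little is the premise of bounded-storage cryptography [14]. Hashing is used to enforce storage in [8], and useful data serves as a large key in [15]. Cached one-time pads appear in secure D2D caching [16], where their purpose is secrecy. To our knowledge, the use of such a code to make the optimal placement an equilibrium is new, as is the reduction of arbitrary deviations to other placements on which the proof rests.

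Section II gives the model, and Section III states the individual and joint problems. Section IV treats separate coding. Section V constructs the code, and Section VI bounds its memory cost from below for short contacts. Section VII evaluates an example, and Section VIII concludes.

## II. System Model

We write $[m]=\{1,\dots,m\}$ and $(x)^+=\max\{x,0\}$. The indicator vector of a set $S$ is $\mathbf 1_S$.

### *A. D2D Caching*

The library $W=(W_1,\dots,W_F)$ consists of independent files, each uniform on $\mathbb F_q^L$. The field size $q$ and the number of packets $L$ are design parameters. Sizes and entropies are measured in files unless symbols are specified.

File $i$ is requested with probability $f_i$, where $f_1\ge\dots\ge f_F$. The hit ratio of an isolated cache of size $M$ is

$$\Phi(M)=\max\Big\{\sum_i f_ix_i:\ 0\le x_i\le 1,\ \sum_i x_i\le M\Big\}.$$

In off-peak time, user $k\in[K]$ is assigned a cache $Z_k$ of at most $ML$ symbols, where $M$ is rational and $ML$ is an integer. The cache is an arbitrary function of $W$ and of a finite random seed $R$ that is independent of $W$.

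### *B. D2D Communication*

Requests are served one at a time. A request meets a *contact state* $\omega$. The state specifies a number $N$ of neighbors and a rate region $\mathcal C_\omega\subset\mathbb R_+^N$. This region is a polytope with rational vertices that is closed under decreasing coordinates. It is *symmetric* if it is invariant under permutations of the coordinates.

Suppose that user $j$ requests file $i$ and has neighbors $k_1,\dots,k_N$. Neighbor $k_l$ sends a message $Y_l$ of size $y_l$, computed from its own cache, with $(y_1,\dots,y_N)\in\mathcal C_\omega$. The encoders and the sizes may depend on $i$, $\omega$ and the identities of these users. We write $Y=(Y_1,\dots,Y_N)$. A *scheme* consists of the caches and these encoders.

Let

$$\bar C=\min\Big\{1,\ \max_\omega\max_{y\in\mathcal C_\omega}\sum_l y_l\Big\}.$$

Thus $\bar C$ is the largest D2D volume of one request, capped at one file.

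### *C. User Mobility*

The state $\omega$ takes finitely many values and is independent of the requester and of the request. It satisfies $N\le n$, where $1\le n<K$. Given $\omega$ and $j$, the neighbors form a uniformly random tuple of distinct users other than $j$. All these variables are independent of $(W,R)$.

In [1], the number of neighbors is Poisson with mean $\Lambda=\eta\lambda/\mu$. Here $\lambda$ and $\mu$ are the arrival and departure rates, and $\eta$ is the probability of having enough energy to transmit. When $u$ neighbors transmit together, each delivers a rational amount $b(u)$ during the mean stay $1/\mu$. The function $b$ depends on whether access is orthogonal or non-orthogonal.

We obtain this model by taking $N=\min\{X,n\}$ with $X$ Poisson, and by letting $\mathcal C_\omega$ be the downward closure of the convex hull of the vectors $b(|S|)\mathbf 1_S$, $S\subseteq[N]$. These regions are symmetric. They allow time sharing as well as the rule of [1] that all holders transmit. Contacts of unequal durations give asymmetric regions, which are also allowed.

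## III. Problem Formulation

Suppose that user $j$ stores $V$. On a request for file $i$, the BS supplies the missing information $H(W_i\mid V,Y)$. In a linear scheme this is the number of missing packets divided by $L$. For other caches it is a lower bound on what the BS must send, so it treats a deviating user as favorably as possible.

The average BS load of user $j$ is $1-U_j(V)$, where

$$U_j(V)=\sum_{i=1}^F f_i\,\mathbb E\big[I(W_i;V,Y)\big]. \tag{1}$$

The expectation is over the state and the neighbors, which are fixed inside the mutual information. The *offload* of a scheme is $U=\frac1K\sum_jU_j(Z_j)$.

The problem of the typical user in [1], with every restriction on the cache removed except its size, is

$$\mathbf{P1}:\quad \max_V\ U_j(V)\quad\text{s.t. $V$ is a function of $(W,R)$ with at most $ML$ symbols.}$$

The user knows the scheme, sees the entire library and the seed during placement, and has unlimited computing power.

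*Definition 1:* A scheme is *self-enforcing* if $Z_j$ solves **P1** for every user $j$.

In other words, the assigned caches form a Nash equilibrium. Let $U^*(M)$ be the supremum of the offload over all schemes with cache size $M$. Let $U_{\rm se}(M)$ be the supremum over self-enforcing schemes. The ratio $U^*/U_{\rm se}$ is the price of stability.

We first find the benchmark $U^*$. Define

$$\phi_\omega(x)=\min\Big\{1,\ x+\max_{y\in\mathcal C_\omega}\sum_{l=1}^N\min\{x,y_l\}\Big\},\qquad 0\le x\le1. \tag{2}$$

This function is concave, and $x\le\phi_\omega(x)\le(1+N)x$.

*Proposition 1:* $U^*(M)$ is the value of

$$\mathbf{P2}:\quad \max_x\ \sum_i f_i\,\mathbb E[\phi_\omega(x_i)]\quad\text{s.t. } 0\le x_i\le1,\ \sum_ix_i\le M.$$

It is attained by giving every user a distinct MDS-coded share of size $x_i$ of each file $i$.

*Proof:* See Appendix A. □

Concavity yields, for $0\le\Delta\le M$,

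$$U^*(M-\Delta)\ge(1-\Delta/M)\,U^*(M). \tag{3}$$

## IV. Separate Coding of Files

Call a scheme *file-wise* if it satisfies three conditions:

1) The seed has independent parts $R_1,\dots,R_F$.
2) Each cache is divided into strings $Z_{k,i}$ that depend only on $(W_i,R_i)$.
3) Messages for file $i$ are computed only from the strings $Z_{k,i}$.

The MDS placements of [1]–[3] are file-wise.

*Theorem 1:*

(a) Every self-enforcing scheme satisfies $U\ge U^*(M)/(1+\mathbb E[N])$.

(b) Let $\bar C<1$ and $J=\lceil M/(1-\bar C)\rceil+1$. Suppose that $J<F$ and $f_J>f_{J+1}$. There is an $L_0$, independent of $q$, such that every file-wise self-enforcing scheme with $L\ge L_0$ caches only the first $J$ files. Hence $U\le\Phi(J)$.

(c) Fix any distribution of $N$ and any $\beta<1+\mathbb E[N]$. There are a shared channel, a cache size and a Zipf library for which $U^*(M)>\beta U$ for every file-wise self-enforcing scheme with long enough files.

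*Proof:* See Appendix B. □

The bound in (b) does not depend on the number of neighbors. When contacts are too short to deliver a whole file, individual optimization confines the whole population to the same few files, however dense the network becomes. The high-mobility placement of [1] has this shape.

## V. Self-Enforcing Codes

The code is a collection of small *layers*. The proportions of the different layers are chosen by a linear program. We then show that every deviation is dominated by another feasible point of the same program.

### *A. One Layer*

Let $q>K$ be a large prime, and regard the user indices as elements of $\mathbb F_q$. A layer has a *type* $\tau=(A,s)$, where $A\subseteq[F]$ is nonempty and $0\le s\le n$. Put $d=|A|$, and fix a bijection $e:A\to\{s+1,\dots,s+d\}$.

For each $i\in A$, the layer has a polynomial $g_i$ of degree at most $s$, whose coefficients are linear functions of $W_i$. It also has its own part of the seed. This is a uniformly random polynomial $B(X,T)=-B(T,X)$ of degree at most $s$ in each variable. Define

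$$G(X,T)=B(X,T)+\sum_{i\in A}\Big(g_i(X)\,T^{e(i)}-g_i(T)\,X^{e(i)}\Big). \tag{4}$$

Then $G(X,T)=-G(T,X)$.

*Placement:* User $k$ stores the polynomial $G_k(T)=G(k,T)$. It has degree at most $d+s$ and vanishes at $T=k$, so it occupies $d+s$ symbols. Its coefficient of $T^{e(i)}$ is the coded packet $g_i(k)$.

*Delivery:* When user $j$ requests $i\in A$, at most $s$ neighbors transmit in this layer. Such a neighbor $k$ sends the single symbol

$$g_i(k)+G_k(j). \tag{5}$$

User $j$ adds $G_j(k)=-G_k(j)$ and obtains $g_i(k)$.

The masks use no channel resources. They cost $s$ symbols of memory, however many files and users there are.

Fix user $j$, and let $\mathcal P$ be the space of polynomials of degree at most $d+s$ that vanish at $j$. On $\mathcal P$, let $D_i$ be the coefficient of $T^{e(i)}$, and let $Q_k$ be the value at $k\ne j$. We call the $Q_k$ *keys*.

***Lemma** 1:* The following hold for all sufficiently large primes $q$.

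(a) Given the library, $G_j$ is uniform among the elements of $\mathcal P$ with $D_i=g_i(j)$ for all $i\in A$.

(b) Any $d+s$ of the forms $D_i$ ($i\in A$) and $Q_k$ ($k\neq j$) are linearly independent on $\mathcal P$.

*Proof:* See Appendix C. □

### *B. Choice of Layers*

Let $w_\tau\ge0$ be the number of layers of type $\tau=(A,s)$, divided by $L$. Consider a request $i\in A$ in state $\omega$, and a set $S\subseteq[N]$ with $|S|\le s$. Let $z^{i,\omega}_{\tau,S}\ge0$ be the part of $w_\tau$ in which the transmitting neighbors are those indexed by $S$. The requester then collects

$$v_{i,\omega}=\sum_{\tau,S}z^{i,\omega}_{\tau,S}\,(1+|S|)$$

coded files' worth of packets. This leads to

$$\mathbf{P3}:\quad\max_{w,z\ge0}\ \sum_if_i\,\mathbb E\big[\min\{1,v_{i,\omega}\}\big] \tag{6}$$

$$\text{s.t.}\quad\sum_{\tau=(A,s)}w_\tau(|A|+s)\le M,\qquad\sum_{\tau:\,i\in A}w_\tau\le1\quad\forall i, \tag{7}$$

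$$\sum_Sz^{i,\omega}_{\tau,S}=w_\tau\quad\forall\, i,\omega,\ \tau\text{ with }i\in A,\qquad\sum_{\tau,S}z^{i,\omega}_{\tau,S}\mathbf 1_S\in\mathcal C_\omega\quad\forall i,\omega. \tag{8}$$

Denote its value by $U_{\rm LP}(M)$. After a variable is introduced for each minimum in (6), the feasible set is a rational polytope. Hence there is a rational optimal solution.

*Proposition 2:* Every rational feasible point of **P3** is realized by a linear scheme built from layers, for a suitable $L$ and all sufficiently large primes $q$. In this scheme, $U_j(Z_j)$ is at least the objective (6) for every user $j$.

*Proof:* See Appendix D. □

### *C. Deviations*

The next lemma describes what any partial knowledge of a layer is worth. Information is measured in symbols.

***Lemma** 2:* Let $K>d+s$. Let $P$ be uniform on $\mathcal P$, and evaluate the forms $D_i$ and $Q_k$ at $P$. Let $V$ be any finite random variable jointly distributed with $P$. Let $k_1,k_2,\dots$ be an independent uniformly random ordering of the users other than $j$.

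Then there are numbers $0=\pi_0\le\pi_1\le\dots\le\pi_s\le1$ and $t_i\in[\pi_s,1]$, $i\in A$, such that

$$\mathbb E\big[I(V;D_i,Q_{k_1},\dots,Q_{k_u})\big]\le t_i+\sum_{m=1}^u\pi_m\qquad(i\in A,\ 0\le u\le s), \tag{9}$$

$$\sum_{i\in A}t_i+\sum_{m=1}^s\pi_m\le I(V;P). \tag{10}$$

*Proof:* See Appendix E. □

The right side of (9) is exactly what a certain mixture of smaller layers delivers. The left side of (10) is exactly the memory of that mixture. This gives the central step.

*Proposition 3:* Let $K>F+n$, and consider a scheme of Proposition 2. For every user $j$ and every function $V$ of $(W,R)$ with $H(V)\le M$,

$$U_j(V)\le U_{\rm LP}(M).$$

*Proof:* See Appendix F. □

Whatever a user could gain by deviating, the designer could have given to all users at once. An optimal solution of **P3** therefore leaves no profitable deviation. It remains to compare **P3** with the joint optimum.

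*Proposition 4:* Let $1\le n_0\le n_1\le n$ be integers, where $n_0=1$ unless all rate regions are symmetric. Put

$$\Delta=\bar C\sum_{u=1}^{n_1}\frac1{\max\{u,n_0\}}\le\bar C\Big(1+\ln\frac{n_1}{n_0}\Big),\qquad\epsilon=\mathbb E\big[N\,\mathbb 1\{N\notin[n_0,n_1]\}\big]. \tag{11}$$

Then $U_{\rm LP}(M+\Delta)\ge(1-\epsilon)U^*(M)$.

*Proof:* See Appendix G. □

*Theorem 2:* Let $K>F+n$, and let $\Delta$ and $\epsilon$ be as in Proposition 4. For every rational $M\ge0$, and for suitable $L$ and $q$, there is a linear self-enforcing scheme with cache size $M+\Delta$ in which every user has offload at least $(1-\epsilon)U^*(M)$. In particular, for every popularity distribution and every distribution of the contact state,

$$U_{\rm se}(M+\Delta)\ge U^*(M)\qquad\text{with}\qquad\Delta=\bar C\sum_{u=1}^n\frac1u\le1+\ln n. \tag{12}$$

*Proof:* Realize a rational optimal solution of **P3** for cache size $M+\Delta$. By Propositions 2 and 3,

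$$U_j(V)\le U_{\rm LP}(M+\Delta)\le U_j(Z_j)$$

for every user $j$ and every feasible $V$. So the scheme is self-enforcing, and Proposition 4 bounds its offload. The choice $n_0=1$, $n_1=n$ gives $\epsilon=0$ and (12). □

The extra memory does not depend on $F$, $M$ or $K$. It is even smaller in two important cases.

*Corollary 1:* Let $K>F+n$, and let all rate regions be symmetric.

(a) If $N=n$ always, then $U_{\rm se}(M+\bar C)\ge U^*(M)$. Thus one extra file is enough.

(b) If $N=\min\{X,n\}$ with $X$ Poisson of any mean, then for rational $M\ge1$,

$$U_{\rm se}(M)\ge\Big(1-\frac{6+\ln\ln(15M)}{M}\Big)U^*(M).$$

*Proof:* See Appendix H. □

In the model of [1], the worst-case price of stability is therefore $1+\mathbb E[N]$ for file-wise schemes with long files. For general codes and $K>F+n$, it tends to one uniformly as the caches grow.

## VI. High Mobility Regime

Fast neighbors deliver only a small part of a file. Let $N=n$ always, and let the neighbors share the channel

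$$\mathcal C=\Big\{y\ge0:\sum_ly_l\le C\Big\}. \tag{13}$$

For $K>F+n$ and $C\le 1$, Corollary 1(a) attains the joint optimum with $C$ extra files. No code can do much better.

*Theorem 3:* Fix $n\ge1$ and rational numbers $0<C<1/3$ and

$$0\le c<\frac C2(1-3C).$$

There are an integer $M$ and a popularity distribution on a finite library such that, for every $K>n$, no self-enforcing scheme with cache size $M+c$ has offload $U^*(M)$ or more.

*Proof:* See Appendix I. □

Hence the worst-case memory cost of self-enforcement in a large population lies between $\frac C2(1-3C)$ and $C$. The reason for the lower bound is as follows. Messages that are useless to a deviating user must be correlated with the assigned cache of the receiver. This correlation is redundancy among the caches, which the joint optimum cannot afford.

## VII. Numerical Example

We evaluate the proved bounds for $F=10^4$, $M=100$, $N=50$, $K>10050$, and the channel (13) with $C=1/2$. The popularity is Zipf with exponent $\gamma$.

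In Theorem 1(b), $J=201$. The placement $x_i=0.01$ shows that $U^*(100)\ge0.51$. By Corollary 1(a) and (3), a self-enforcing scheme with the same memory reaches at least $99.5\%$ of $U^*(100)$. The resulting normalized BS loads are as follows.

| $\gamma$ | Every file-wise equilibrium (long files) | Self-enforcing code |
|---|---|---|
| $0.3$ | $\ge0.935$ | $\le0.493$ |
| $0.6$ | $\ge0.805$ | $\le0.493$ |

## VIII. Conclusion

We studied whether users who optimize their own caches can attain the joint optimum of a homogeneous mobile D2D system. Separate coding is optimal for a planner, but at equilibrium it can lose a factor close to $1+\mathbb E[N]$. In a large population, coding across files recovers the optimum at an exact equilibrium with at most $1+\ln n$ extra files of memory.

The result concerns the existence of an efficient equilibrium. We do not claim that it is unique or that best-response dynamics find it. Transmission is not strategic in our model, and we have not bounded $L$, $q$ or the cost of solving **P3** by practical quantities. It remains open whether the logarithm in (12) is necessary, and whether the result extends to users with different preferences.

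## Appendix A

## Proof of Proposition 1

We use Han's inequality [17]: the average conditional entropy of a $u$-element subset of a family of random variables, divided by $u$, is nonincreasing in $u$.

Fix any scheme. Let $a_i(u)$ be the average of $I(W_i;Z_S)$ over all sets $S$ of $u$ users. Put $x_i=\max_{1\le u\le K}a_i(u)/u\in[0,1]$, and let $u_i$ attain the maximum.

Relabel the files temporarily so that $u_1\le\dots\le u_F$. Let $h_i(u)$ be the average of $H(Z_S\mid W_1,\dots,W_i)$ over sets of $u$ users. Since the files are independent, $a_i(u)\le h_{i-1}(u)-h_i(u)$. Han's inequality gives $h_i(u_i)/u_i\ge h_i(u_{i+1})/u_{i+1}$. Therefore

$$\sum_ix_i\le\sum_i\frac{h_{i-1}(u_i)-h_i(u_i)}{u_i}\le\frac{h_0(u_1)}{u_1}\le M.$$

Now fix $i$ and $\omega$. We have $\min\{x,y\}=\min_{\beta\in[0,1]}[(1-\beta)x+\beta y]$. By the minimax theorem, some $\beta\in[0,1]^N$ satisfies

$$\max_{y\in\mathcal C_\omega}\sum_l\min\{x_i,y_l\}=x_i\sum_l(1-\beta_l)+\max_{y\in\mathcal C_\omega}\sum_l\beta_ly_l.$$

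For every $S\subseteq[N]$,

$$I(W_i;Z_j,Y)\le I\big(W_i;Z_j,(Z_{k_l})_{l\in S}\big)+\sum_{l\notin S}y_l.$$

Choose $S$ at random with $\mathbb P[l\notin S]=\beta_l$, independently of the identities. Average over $S$, $j$ and the neighbors, and use $a_i(u)\le ux_i$. The average of the left side is at most one as well, so it is at most $\phi_\omega(x_i)$. This proves the converse.

For achievability, **P2** is a linear program with rational constraints in $x$ and the message sizes. Take a rational optimal solution and a common denominator $L$. Give each user $Lx_i$ distinct symbols of a Reed–Solomon encoding of $W_i$. The requester then collects $L\phi_\omega(x_i)$ independent symbols. □

## Appendix B

## Proof of Theorem 1

(a) Storing the most popular files guarantees a user offload at least $\Phi(M)$. Proposition 1 and $\phi_\omega(x)\le(1+N)x$ give $U^*(M)\le(1+\mathbb E[N])\Phi(M)$.

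(b) In a file-wise scheme, the offload of a request for file $i$ depends only on the part of the cache that belongs to file $i$. Suppose that user $j$ stores a symbol of a file $i'>J$. For some $i\le J$, the string $Z_{j,i}$ has size at most $M/J$. Put $\sigma=1-\bar C-M/J>0$.

Replace the symbol of file $i'$ by a linear form $\psi(W_i)$. The loss is at most $f_{J+1}$ symbols. We bound the gain for a uniformly random $\psi$ by the usual collision argument.

Fix the state, the neighbors and $R_i$. Then $(Z_{j,i},Y)$ is a function of $W_i$ with at most $q^{(1-\sigma)L}$ values. Two copies of $W_i$ that are conditionally independent given this function coincide with probability at most $q^{-\sigma L}$. So their images under $\psi$ coincide with probability at most $q^{-1}+q^{-\sigma L}$.

Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, for $\sigma L\ge1$ and in symbols,

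$$\mathbb E\big[H(\psi(W_i)\mid Z_{j,i},Y,R_i)\big]\ge1-\log_q(1+q^{1-\sigma L})\ge1-\log_2(1+2^{1-\sigma L}).$$

Some fixed $\psi$ attains this bound on average over the states and the neighbors. The gain on requests for file $i$ is $H(\psi(W_i)\mid Z_{j,i},Y)$, which is no smaller. Since $f_i\ge f_J>f_{J+1}$, the replacement is profitable for all large $L$.

Thus no user stores anything of the files beyond $J$, and requests for those files have zero offload.

(c) Use the channel (13) in every state, with rational $0<C\le1/2$. Take an integer $M$ and $F>\max\{J,nM/C\}$. The placement $x_i=M/F$ gives $U^*(M)\ge(1+\mathbb E[N])M/F$.

For a positive Zipf exponent, (b) applies. As the exponent tends to zero, $\Phi(J)\to J/F$. Finally, $M/J$ is arbitrarily close to one when $C$ is small and $M$ is large. □

## Appendix C

## Proof of Lemma 1

(a) In (4), the terms $B(j,T)$ and $g_i(T)j^{e(i)}$ have degree at most $s$ in $T$. Hence $D_i=g_i(j)$.

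Two elements of $\mathcal P$ with the same forms $D_i$ differ by a polynomial $p$ of degree at most $s$ with $p(j)=0$. The linear map $B\mapsto B(j,\cdot)$ is onto the space of these polynomials, because $B(X,T)=p(T)-p(X)$ is mapped to $p$. So $B(j,\cdot)$ is uniform on that space.

(b) Suppose that $p\in\mathcal P$ is annihilated by $r$ of the forms $D_i$ and by $d+s-r$ keys. Then $p$ is a combination of $m=d+s+1-r$ prescribed monomials. It vanishes at $m$ distinct points of $[K]$, including $j$.

The corresponding $m\times m$ integer matrix is nonsingular over the reals. Indeed, by Descartes' rule of signs, a nonzero real polynomial with at most $m$ terms has fewer than $m$ positive roots. Only finitely many such determinants occur. For every prime dividing none of them, $p=0$. □

## Appendix D

## Proof of Proposition 2

Let $L$ be a common denominator of $M$, $w$ and $z$. Create $Lw_\tau$ layers of type $\tau$, with independent polynomials $B$. For each $(i,\omega)$, assign the set $S$ to $Lz^{i,\omega}_{\tau,S}$ of the layers of type $\tau$. This assignment does not depend on the identities of the users. The neighbors indexed by $S$ transmit (5). Constraints (7) and (8) give the memory and rate constraints.

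It remains to choose the polynomials $g_i$. Write the coefficients of all polynomials of file $i$ as $\Theta_iW_i$. Call a set of evaluations of these polynomials *admissible* if it has at most $L$ elements and uses at most $s+1$ distinct points of $[K]$ in each layer of type $(A,s)$.

By polynomial interpolation, an admissible set is described by a matrix $E$ with independent rows. If $\Theta_i$ is uniformly random, then $E\Theta_i$ is uniform. It has dependent rows with probability less than $1/(q-1)$. The number of admissible sets does not depend on $q$. For large $q$, we can therefore fix all $\Theta_i$ so that every admissible set consists of independent linear forms in $W_i$.

A requester obtains $Lv_{i,\omega}$ evaluations, with at most $s+1$ in each layer. Hence $I(W_i;Z_j,Y)\ge\min\{1,v_{i,\omega}\}$. □

By (7), the packets $g_i(j)$ stored by one user also form an admissible set. They are therefore linearly independent, which we use in Appendix F.

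## Appendix E

## Proof of Lemma 2

If $X_1,X_2,X_3$ are independent, then

$$I(V;X_1\mid X_2,X_3)=I(V,X_3;X_1\mid X_2)\ge I(V;X_1\mid X_2). \tag{14}$$

By Lemma 1(b), any $d+s$ of the variables $D_i$ and $Q_k$ are independent and uniform. Write $Q^u=(Q_{k_1},\dots,Q_{k_u})$, and define

$$\pi_u=\mathbb E\big[I(V;Q_{k_u}\mid Q^{u-1})\big],\qquad\theta_i=\mathbb E\big[I(V;D_i\mid Q^s)\big],\qquad t_i=\max\{\theta_i,\pi_s\},$$

for $1\le u\le s$ and $i\in A$. All these numbers lie in $[0,1]$. By (14) and the symmetry of the ordering, $\pi_u$ is nondecreasing in $u$.

For $u\le s$, the chain rule and (14) give

$$I(V;D_i,Q^u)\le I(V;Q^u)+I(V;D_i\mid Q^s).$$

Taking expectations proves (9).

To prove (10), let $A'=\{i\in A:\theta_i>\pi_s\}$. Consider the following $d+s$ variables, in this order:

1) the $s$ keys in $Q^s$;
2) the packets $D_i$ with $i\in A'$;
3) the next $d-|A'|$ keys, which exist because $K>d+s$.

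They are independent and determine $P$. Expand $I(V;P)$ along them by the chain rule, and take expectations.

The first group contributes $\pi_1+\dots+\pi_s$. By (14), each packet in the second group contributes at least $\theta_i=t_i$. If $s\ge1$, each key in the third group contributes at least what it would contribute when conditioned on $Q^{s-1}$ alone. By symmetry this is $\pi_s$. If $s=0$, its contribution is at least $0=\pi_0$. Since $t_i=\pi_s$ for $i\notin A'$, (10) follows. □

## Appendix F

## Proof of Proposition 3

Information is measured in symbols here, so that $H(V)\le ML$.

*1) Independent layers:* Complete the packets $g_i(j)$ stored by user $j$ to a basis of linear forms in $W_i$. Regard each added form as a *virtual layer* of type $(\{i\},0)$, in which nobody transmits. Each file now belongs to exactly $L$ layers.

Enumerate all layers by $\ell$. Let $P_\ell$ be the polynomial $G_j$ of a real layer, or the added form of a virtual one. The packets $D_{\ell,i}$ of all layers form a basis of the library, so they are independent and uniform. By Lemma 1(a) and the independence of the seeds, the $P_\ell$ are independent and uniform as well.

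Put $V_\ell=(V,P_1,\dots,P_{\ell-1})$. By independence and the chain rule,

$$\sum_\ell I(V_\ell;P_\ell)=I\big(V;(P_\ell)_\ell\big)\le ML. \tag{15}$$

Apply Lemma 2 to each pair $(V_\ell,P_\ell)$, and call the resulting numbers $\pi_{\ell,m}$ and $t_{\ell,i}$. For a virtual layer, (9) and (10) hold with $t_{\ell,i}=I(V_\ell;P_\ell)$.

*2) Value of the deviation:* Fix the request $i$, the state and the neighbors. Let $S_\ell$ be the set assigned to layer $\ell$, and let $Q$ list all keys used in the delivery.

By (5), $Y$ equals a function of $W_i$ minus $Q$. Each layer uses at most $s$ keys. So by Lemma 1(b), $Q$ is uniform and independent of $W_i$. Consequently,

$$H(Y\mid V)\le H(Q\mid W_i),\qquad H(Y\mid V,W_i)=H(Q\mid V,W_i).$$

It follows that

$$I(W_i;V,Y)=I(W_i;V)+H(Y\mid V)-H(Y\mid V,W_i)\le I(V;W_i,Q). \tag{16}$$

For each layer containing $i$, let $X_\ell$ consist of $D_{\ell,i}$ and the keys used in that layer. Then $X_\ell$ is a function of $P_\ell$, and the family $(X_\ell)$ is equivalent to $(W_i,Q)$. The chain rule gives

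$$I(V;W_i,Q)\le\sum_\ell I(V_\ell;X_\ell).$$

The neighbors indexed by $S_\ell$ are a uniformly random tuple of other users. Averaging over the neighbors and using (9), we obtain

$$\mathbb E\big[I(W_i;V,Y)\big]\le\sum_{\ell:\,i\in A_\ell}\Big(t_{\ell,i}+\sum_{m=1}^{|S_\ell|}\pi_{\ell,m}\Big). \tag{17}$$

*3) A dominating point of **P3**:* Replace each layer of type $(A,s)$ by the following amounts of layers. The index $\ell$ is suppressed.

- For $\delta=0,\dots,s-1$, take an amount $\pi_{\delta+1}-\pi_\delta$ of type $(A,s-\delta)$. Where the original layer uses the set $S$, use a subset of $S$ of size $(|S|-\delta)^+$.
- For each $i\in A$, take an amount $t_i-\pi_s$ of type $(\{i\},0)$.

These amounts are nonnegative. For $0\le u\le s$,

$$\sum_{\delta=0}^{s-1}(\pi_{\delta+1}-\pi_\delta)(u-\delta)^+=\sum_{m=1}^u\pi_m. \tag{18}$$

Sum the replacements over all layers, and divide by $L$. We check that the result is feasible for **P3**.

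By (18) with $u=s$, the replacement of one layer occupies $\sum_it_i+\sum_m\pi_m$ symbols. By (10) and (15), the memory constraint holds.

File $i$ has total weight $t_i\le1$ in the replacement of each of its $L$ layers. So the second constraint in (7) holds.

The replacement of one layer uses at most $\pi_s\mathbf 1_S\le\mathbf 1_S$ of the channel. So (8) holds, because $\mathcal C_\omega$ is closed under decreasing coordinates.

By (18), the value $v'_{i,\omega}$ of the new point is the right side of (17) divided by $L$. A request can offload at most one file. Therefore

$$U_j(V)\le\sum_if_i\,\mathbb E\big[\min\{1,v'_{i,\omega}\}\big]\le U_{\rm LP}(M).\qquad\square$$

## Appendix G

## Proof of Proposition 4

Let $x$ solve **P2** for cache size $M$. Put $\kappa_u=\bar C/\max\{u,n_0\}$ for $u\le n_1$, so that $\sum_u\kappa_u=\Delta$.

Consider a request $i$ and a state with $n_0\le N\le n_1$. Choose $y\in\mathcal C_\omega$ with $y_l\le x_i$ and $x_i+\sum_ly_l=\phi_\omega(x_i)$. Then $\sum_ly_l\le\bar C$, so the $u$-th largest coordinate of $y$ is at most $\bar C/u$.

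If the region is symmetric, average $y$ over all permutations. Every coordinate is then at most $\bar C/N$. In either case, the $u$-th largest coordinate is at most $\kappa_u$. In all other states, put $y=0$.

For $0\le t<\max_ix_i$, define

$$A_t=\{i:x_i>t\},\qquad s_t=|\{u:\kappa_u>t\}|,\qquad S_t=\{l:y_l>t\}.$$

Then $|S_t|\le s_t$, and $S_t$ is empty unless $i\in A_t$. Give the type $(A_t,s_t)$ the weight $dt$, and let it use the set $S_t$. Only finitely many types and sets occur, so integration over $t$ defines a point of **P3**.

Its memory is at most $\sum_ix_i+\sum_u\kappa_u\le M+\Delta$. File $i$ has weight $x_i\le1$, the rate vector is $y$, and $v_{i,\omega}=x_i+\sum_ly_l$.

Relative to **P2**, a request loses at most $Nx_i$, and only when $N\notin[n_0,n_1]$. The total loss is at most $\epsilon\sum_if_ix_i\le\epsilon\,U^*(M)$. □

## Appendix H

## Proof of Corollary 1

For (a), take $n_0=n_1=n$ in Theorem 2.

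For (b), let $X$ have mean $\Lambda$. Chernoff's bound gives $\mathbb P[X<\Lambda/2]\le e^{-\Lambda/8}$. Also,

$$\mathbb E[X\,\mathbb 1\{X>2\Lambda\}]=\Lambda\,\mathbb P[X+1>2\Lambda]\le\Lambda\,\mathbb E[2^{X+1-2\Lambda}]=2\Lambda(e/4)^\Lambda.$$

Hence

$$\mathbb E\big[X\,\mathbb 1\{X\notin[\Lambda/2,2\Lambda]\}\big]\le\tfrac52\Lambda e^{-\Lambda/8}\le15e^{-\Lambda/16}. \tag{19}$$

Put $\Lambda_0=16\ln(15M)$. If $\Lambda\ge\Lambda_0$, take $n_0=\lceil\Lambda/2\rceil$ and $n_1=\lfloor2\Lambda\rfloor$. Otherwise take $n_0=1$ and $n_1=\lfloor2\Lambda_0\rfloor$, and use that $X$ is stochastically increasing in $\Lambda$. In both cases, (19) gives

$$\mathbb E[X\,\mathbb 1\{X\notin[n_0,n_1]\}]\le1/M,\qquad n_1/n_0\le32\ln(15M).$$

Replace $n_0$ and $n_1$ by their minima with $n$. The two inequalities then hold for $N$. Thus $\epsilon\le1/M$ and $\Delta\le5+\ln\ln(15M)$.

If $\Delta\ge M$, the claim is trivial. Otherwise apply Theorem 2 to $M-\Delta$ and use (3). □

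## Appendix I

## Proof of Theorem 3

*1) The instance:* Let $\kappa=C/n$, and choose an integer $M$ such that $F=M/\kappa$ is an integer. Give each of the first $M$ files the weight $\alpha\in(1,n+1)$, and each of the other $r=F-M$ files the weight one. The popularity is proportional to these weights, and we work with the unnormalized weighted offload.

The placement $x_i=\kappa$ has weighted offload

$$\Psi_0=(\kappa+C)(\alpha M+r).$$

Suppose that a self-enforcing scheme with cache size $M+c$ has weighted offload $\Psi\ge\Psi_0$.

Let $W'=(W_1,\dots,W_M)$. All quantities below are averaged over the identities of the users involved. For sets $S$ of $u$ users and for $i>M$, define

$$h(u)=H(Z_S\mid W'),\qquad a_i(u)=I(W_i;Z_S\mid W'),\qquad\tilde v_i=I(W_i;Z_j,Y\mid W').$$

By independence of the files, $\tilde v_i$ is at least the offload of a request for file $i$. Put $\epsilon_i=a_i(1)+C-\tilde v_i$. Since $H(Y)\le C$,

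$$\epsilon_i\ge H(Y\mid Z_j,W_i,W')\ge0. \tag{20}$$

Define

$$\Sigma=(n+1)h(1)-h(n+1),\qquad\Gamma=h(1)-\sum_{i>M}a_i(1)+\sum_{i>M}\epsilon_i.$$

Both are nonnegative, and $\Gamma\ge\sum_{i>M}\epsilon_i$.

*2) Efficiency limits the redundancy:* Put $\xi=h(1)-\kappa r$. Since $M=\kappa M+\kappa r$, the offloads of the first $M$ files sum to at most

$$I(W';Z_j)+CM\le(\kappa+C)M+c-\xi.$$

For the other files, we have the two relations

$$\sum_{i>M}\tilde v_i\le h(n+1)=(\kappa+C)r+(n+1)\xi-\Sigma,$$

$$\sum_{i>M}\tilde v_i=(\kappa+C)r+\xi-\Gamma.$$

Combine them with the weights $t=(\alpha-1)/n$ and $1-t$. The terms in $\xi$ cancel against those of the first $M$ files, and

$$\Psi\le\Psi_0+\alpha c-t\Sigma-(1-t)\Gamma.$$

Therefore

$$\Psi\le\Psi_0+\alpha c,\qquad\Sigma\le\frac{\alpha c}t,\qquad\Gamma\le\frac{\alpha c}{1-t}. \tag{21}$$

*3) Small redundancy leaves the messages useful:* Fix $i>M$. Apply Han's inequality to the $n$ messages, and then use (20). For $1\le u\le n$ and a random set $S$ of $u$ neighbors,

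$$\frac un\,H(Y\mid W_i,W')\le H(Y_S\mid W_i,W')\le I(Z_S;Z_j\mid W_i,W')+\epsilon_i.$$

The last mutual information equals $h_i(1)+h_i(u)-h_i(u+1)$, where $h_i=h-a_i$. Summing over $u$ gives

$$\frac{n+1}2\,H(Y\mid W_i,W')\le\Sigma+a_i(n+1)-(n+1)a_i(1)+n\epsilon_i.$$

Now sum over $i>M$, and use $\sum_ia_i(n+1)\le(n+1)h(1)$. This yields

$$\sum_{i>M}H(Y\mid W_i,W')\le\frac{2r\Sigma}{n+1}+2\Gamma.$$

Moreover, $H(Y\mid W')\ge I(W_i;Y\mid Z_j,W')=C-\epsilon_i$. Hence

$$\sum_{i>M}I(W_i;Y\mid W')\ge Cr-\frac{2r\Sigma}{n+1}-3\Gamma. \tag{22}$$

*4) The deviation:* A user may store $W'$. Averaged over the users, the weighted offload of this cache is $\alpha M$ plus the left side of (22). Since the scheme is self-enforcing, this is at most $\Psi$.

Substitute (21), divide by $r$, and use $M/r=\kappa/(1-\kappa)$. We obtain

$$\frac{2\alpha c}{(n+1)t}\ge\kappa\Big(\alpha\,\frac{1-\kappa-C}{1-\kappa}-1\Big)-\frac{\alpha c}r\Big(1+\frac3{1-t}\Big). \tag{23}$$

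Let $M\to\infty$, so that $r\to\infty$, and then let $\alpha\to n+1$. The left side tends to $2c$. The right side tends to

$$C\Big(1-\frac{(n+1)C}{n-C}\Big)\ge C(1-3C).$$

Since $2c<C(1-3C)$, inequality (23) fails for some $\alpha$ and $M$. For this instance the assumed scheme cannot exist. □
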